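# Incremental Minimum Spanning Trees in Linear Time

Claude

*Autonomous unpublished manuscript*

The incremental minimum spanning tree problem asks for a cheapest spanning tree that uses at most $k$ arcs outside a given spanning tree. For a graph with $n$ nodes and $m$ arcs, Şeref, Ahuja, and Orlin solve it in $O(m\alpha(m,n)+n\alpha(n,n)\log n)$ time. An algorithm of Gabow and Tarjan, together with the recent linear time minimum spanning tree algorithm of Khanna, Putterman, and Song, gives $O(m+n\log n)$. Using the same minimum spanning tree subroutine, we obtain a deterministic $O(m)$ time algorithm, which is optimal. We solve the problem for $p$ given values of the budget, the largest being $k$, in $O(m+k\log(p+1))$ time. We also solve the version in which arc inclusions and exclusions are limited in each of $p$ pairwise nested or disjoint sets of arcs, in $O(m+p^4n\log(p+1))$ time. Arc costs are arbitrary real numbers, and additions, subtractions, and comparisons take unit time.

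*Subject classifications:* networks/graphs: tree algorithms; analysis of algorithms.

## 1. Introduction

An incremental optimization problem consists of an ordinary optimization problem, a solution currently in use, and a budget on how much of that solution may be changed. The goal is the best solution that can be reached within the budget. Şeref et al. (2009) introduced this framework, motivated by railroad planning, where a large change in one plan disrupts the plans that depend on it. Their main algorithmic result, Theorem 2.6 of their paper, concerns spanning trees. It finds a cheapest spanning tree with at most $k$ new arcs in $O(m\alpha(m,n)+n\alpha(n,n)\log n)$ time, where $\alpha$ is the inverse Ackermann function.

The same problem has been studied under another name. If the new arcs are colored red, it amounts to finding a cheapest spanning tree with a prescribed number of red arcs. Gabow and Tarjan (1984) solve this in $O(n\log n)$ time beyond the time for finding a minimum spanning tree. Khanna et al. (2026) recently showed that minimum spanning trees can be found deterministically in linear time. The resulting bound of $O(m+n\log n)$ is the best previous bound known to us for general graphs with real costs, with or without randomization.

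Linear time is known in special cases. Hochbaum (2024) treats the red arc problem without costs. Fernández-Baca and Slutzki (1997) solve parametric spanning tree problems in linear time on planar graphs and other graphs with small separators.

Several simultaneous budgets lead to a problem with a quota for each of $d$ colors. Brezovec et al. (1988) solve it by specializing weighted matroid intersection, one augmentation at a time. Frederickson and Srinivas (1989) give a method for small $d$ that builds on the two-color algorithm, with an overhead that grows factorially in $d$.

In this paper, we remove the $n\log n$ term. Şeref et al. test $O(\log n)$ Lagrangian multipliers, each on a graph with $n$ nodes. We choose the multipliers so that every test allows a quarter of the nodes to be contracted away. The costs of the tests then form a geometric series. The ingredients are classical: Borůvka's (1926) contraction step, the median-based parametric search and pruning of Megiddo (1983a, b), and the replacement of each color class by a spanning forest, as in Gabow and Tarjan (1984). They combine well because, with two colors, the cheapest arc at a node changes at most once as the multiplier varies.

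In §2, we present the $O(m)$ time algorithm. In §3, we use it for two further problems. The first asks for the optimal trees for several values of $k$. The second has separate budgets on nested or disjoint sets of arcs. To solve it, we show that feasible instances of the $d$-color problem can be solved in $O(m+d^4n\log d)$ time, which is linear in the size of the graph and polynomial in $d$. We conclude in §4.

## 2. Lagrangian Relaxation and a Contraction-Based Algorithm

In this section, we move the budget constraint into the objective function and search for its multiplier while shrinking the graph. We begin with the known results that we use. The first is the standard Lagrangian optimality condition (see Ahuja et al. 1993).

**Theorem 2.1.** *Let $g$ assign a vector to each spanning tree, and suppose that $T$ minimizes $c(T)+\lambda\cdot g(T)$. Then $T$ is cheapest among the trees $T'$ with $g(T')=g(T)$. If $\lambda\ge0$, it is also cheapest among those with $g(T')\le g(T)$.*

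Both claims follow from $c(T)\le c(T')+\lambda\cdot(g(T')-g(T))$.

**Theorem 2.2** (Khanna et al. 2026). *A minimum spanning forest of a multigraph with $n$ nodes and $m$ arcs can be found deterministically in $O(n+m)$ time, using the costs only in pairwise comparisons.*

Our running times use Theorem 2.2 unless stated otherwise. If the randomized algorithm of Karger et al. (1995) is used instead, they all hold in expectation. We also use linear time median selection (Blum et al. 1973). Real numbers are only added, subtracted, and compared, at unit cost.

Graphs are connected and may have loops and parallel arcs. We write MST for minimum spanning tree, and $G/F$ for the graph obtained by contracting a forest $F$. A *swap* for a spanning tree $T$ is a pair $(e,f)$ with $e\in T$ and $f\notin T$ such that $T-e+f$ is a spanning tree.

Given a linear order on the arcs, the *greedy tree* consists of those arcs whose ends are not joined by a path of earlier arcs. The following facts are standard.

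- **(G1)** The MSTs are exactly the greedy trees of the orders in which costs are nondecreasing.
- **(G2)** If some arcs of the greedy tree are contracted and some arcs outside it are deleted, the rest of the tree is the greedy tree of the resulting graph.
- **(G3)** A spanning tree is an MST if and only if $c(e)\le c(f)$ for each of its swaps $(e,f)$.

Suppose that the arcs are colored and each color class is ordered. To *sparsify* the graph is to keep only the greedy forest of each class. This takes linear time, removes all loops, and leaves at most $n-1$ arcs of each color. It preserves the greedy tree of every order that agrees with the orders of the classes.

### 2.1. Incremental Minimum Spanning Tree Problem

**Definition 2.3 (Incremental Minimum Spanning Tree).** Given a graph $G=(N,A)$ with arc costs $c$, a spanning tree $T^0$, and an integer $k\ge0$, find a spanning tree $T$ of minimum cost subject to $|T\setminus T^0|\le k$.

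#### 2.1.1. Lagrangian Relaxation and Tie Breaking

Let $R\subseteq A$ be a set of *red* arcs, and call the other arcs *blue*. In Definition 2.3 we will take $R=A\setminus T^0$, but §3 needs arbitrary $R$. Relaxing a constraint on $|T\cap R|$ gives an MST problem with costs $c+\lambda\mathbf 1_R$.

If $T$ and $T'$ are MSTs for multipliers $\lambda$ and $\lambda'$, then adding their two optimality inequalities gives $(\lambda-\lambda')(|T\cap R|-|T'\cap R|)\le0$. Hence
$$|T\cap R|<|T'\cap R|\quad\Longrightarrow\quad\lambda\ge\lambda'.\tag{1}$$

Call an integer $q$ *admissible* if it lies between the smallest and the largest number of red arcs in a spanning tree, inclusive. For admissible $q$, we seek a multiplier and a corresponding MST with exactly $q$ red arcs.

To control ties, number the arcs $e_1,\dots,e_m$ and extend the multiplier to a pair $\theta=(\lambda,s)\in\mathbb R^2$. All tuples are compared lexicographically. Give arc $e_i$ the key
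$$(c(e_i)+\lambda,\ s-i,\ i)\ \text{ if it is red},\qquad(c(e_i),\ 0,\ i)\ \text{ if it is blue}.$$
Let $T(\theta)$ be the greedy tree for these keys, and let $r(\theta)=|T(\theta)\cap R|$. By (G1), $T(\theta)$ is an MST for $c+\lambda\mathbf 1_R$. The keys have two properties.

- **(P1)** The order within each color does not depend on $\theta$.
- **(P2)** For a red arc $e_i$ and a blue arc $f$, define the *breakpoint* $\tau(e_i,f)=(c(f)-c(e_i),\,i)$. Then $e_i$ precedes $f$ when $\theta<\tau(e_i,f)$, and follows $f$ when $\theta>\tau(e_i,f)$.

Choose $C>0$ larger than every difference of two arc costs. Put $L_0=(-C,0)$ and $U_0=(C,0)$.

**Lemma 2.4.**
*(a) If $\theta\le\theta'$, then $T(\theta')\cap R\subseteq T(\theta)$ and $T(\theta)\setminus R\subseteq T(\theta')$. In particular, $r$ is nonincreasing, and $r(\theta)$ determines $T(\theta)$.*

*(b) For every admissible $q$, some $\theta$ with $L_0<\theta<U_0$ has $r(\theta)=q$.*

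*Proof.* As $\theta$ increases, a red arc keeps all of its predecessors and a blue arc gains none. The two inclusions follow from the definition of the greedy tree. If $r(\theta)=r(\theta')$, they force the trees to be equal. This proves (a).

Part (b) is immediate unless both colors occur. In that case, let $\lambda_1<\dots<\lambda_z$ be the first coordinates of the breakpoints. Visit the points $(\lambda_a,s)$ with $s\in\{\frac12,\frac32,\dots,m+\frac12\}$ in increasing order. They all lie between $L_0$ and $U_0$. At the first point, all red arcs precede all blue arcs, so $r$ takes the largest admissible value. At the last point, it takes the smallest.

No breakpoint lies between $(\lambda_a,m+\frac12)$ and $(\lambda_{a+1},\frac12)$. Between $(\lambda_a,i-\frac12)$ and $(\lambda_a,i+\frac12)$, every red arc other than $e_i$ keeps exactly the same predecessors. Thus $r$ falls by at most one at each step, and it takes every admissible value. ∎

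#### 2.1.2. A Linear Time Algorithm

The algorithm maintains an open interval $(L,U)$ of parameters, a forest $F$ of accepted arcs, and a remaining graph $H$. Arcs keep their original keys, and $T_H(\theta)$ denotes the greedy tree of $H$.

Suppose that $H$ has at least two nodes and no loops. For a node $v$, let $a_v$ and $b_v$ be the first red arc and the first blue arc incident to $v$. By (P1), they do not depend on $\theta$. Call $v$ *unsettled* if both exist and $L<\tau(a_v,b_v)<U$. Otherwise, call it *settled*.

At a settled node, the same incident arc $g_v$ comes first for every $\theta\in(L,U)$. If only one of $a_v,b_v$ exists, it is that arc. Otherwise, $g_v=a_v$ if $\tau(a_v,b_v)\ge U$, and $g_v=b_v$ if $\tau(a_v,b_v)\le L$.

**Algorithm 1.** Finding an MST with $q$ red arcs, and its multiplier.

```
procedure EXACTTREE(G, c, R, q)
    H = G;  F = ∅;  L = L₀;  U = U₀;
    while H has more than one node do
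        sparsify H;
        if some node is unsettled then
            θ = median of the values τ(a_v, b_v) over the unsettled nodes v;
            T = F ∪ T_H(θ);
            if |T ∩ R| = q then return T and the first coordinate of θ;
            else if |T ∩ R| > q then L = θ;
            else U = θ;
        end if
        J = { g_v : v is now settled };
        F = F ∪ J;  H = H/J;
    end while
    return F and the first coordinate of L;
end procedure
```

In words, an iteration has three steps:

1. Reduce the number of arcs to less than twice the number of nodes.
2. Make at most one test, after which at least half of the nodes are settled.
3. Contract the first arc at every settled node.

**Theorem 2.5.** *For admissible $q$, Algorithm 1 returns a tree $T(\theta)$ with exactly $q$ red arcs, together with the first coordinate $\lambda$ of $\theta$. This tree is an MST for $c+\lambda\mathbf 1_R$. The running time is $O(m)$.*

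*Proof.* We maintain two invariants.

- **(I1)** $T(\theta)=F\cup T_H(\theta)$ for all $\theta\in(L,U)$.
- **(I2)** Some $\theta\in(L,U)$ has $r(\theta)=q$.

Initially, (I1) is trivial and (I2) is Lemma 2.4(b). Sparsification preserves (I1) by (P1). The tested median lies in $(L,U)$, so the tested tree is $T(\theta)$, and a return at this point is correct. Otherwise, the update of $L$ or $U$ preserves (I2) because $r$ is nonincreasing.

The first arc at a node of a loopless graph belongs to the greedy tree. Therefore $J\subseteq T_H(\theta)$ for every $\theta$ in the updated interval, which is nonempty. Thus $J$ is a forest, and contracting it preserves (I1) by (G2).

If $H$ becomes a single node, then $T(\theta)=F$ throughout $(L,U)$, and $F$ has $q$ red arcs by (I2). The second coordinates of $L$ and $U$ are integers, so $L+(0,\frac12)$ lies in $(L,U)$. The returned multiplier is therefore correct in this case too.

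Now consider an iteration that starts with $\nu$ nodes and does not return. Moving an end of the interval to the median settles at least half of the unsettled nodes, and settled nodes remain settled. Hence at least $\nu/2$ nodes choose an arc. Each arc is chosen at most twice, so $|J|\ge\nu/4$, and $H/J$ has at most $3\nu/4$ nodes.

The first sparsification takes $O(m)$ time. After sparsification, a graph with $\nu$ nodes has at most $2\nu-2$ arcs. The rest of the iteration and the next sparsification consist of at most three MST computations on $O(\nu)$ arcs and $O(\nu)$ other work. The total time is
$$O(m)+\sum_{j\ge0}O\big((3/4)^jn\big)=O(m).\qquad∎$$

We can now prove our main result.

**Theorem 2.6.** *The incremental minimum spanning tree problem can be solved deterministically in $O(m)$ time.*

*Proof.* Let $R=A\setminus T^0$, and compute an MST $T^*$ for $c$. If $|T^*\cap R|\le k$, return $T^*$. Otherwise $k$ is admissible, because $T^0$ has no red arcs. Algorithm 1 gives a tree $T$ with $k$ red arcs and a multiplier $\lambda$. Applying (1) to $T$ and $T^*$ gives $\lambda\ge0$. By Theorem 2.1, $T$ is optimal. ∎

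For $k\ge1$, every arc cost must be read in the worst case, so the bound is optimal. The removal of the logarithm does not depend on Theorem 2.2. With the $O(m\alpha(m,n))$ MST algorithm of Chazelle (2000), which Şeref et al. use, the same proof gives a deterministic bound of $O(m\alpha(m,n)+n\alpha(n,n))$.

## 3. Other Incremental Spanning Tree Problems

In this section, we use Algorithm 1 as a subroutine for two more general problems. In the first, a single budget takes several values. In the second, several budgets apply at once.

### 3.1. Several Values of the Budget

**Definition 3.1 (Incremental Tree Sequence).** Given $G$, $c$, $T^0$, and integers $0=k_0<k_1<\dots<k_p=k$, find an optimal incremental tree for each budget $k_i$. Each tree is reported by its symmetric difference with the preceding one.

**Theorem 3.2.** *The incremental tree sequence problem can be solved deterministically in $O(m+k\log(p+1))$ time.*

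*Proof.* Let $R=A\setminus T^0$. The MST $T(0,0)$ is optimal for every budget of at least $r(0,0)$. We may therefore cap the budgets at this value and merge duplicates.

For $0\le b\le r(0,0)$, let $T^b$ be the unique tree of the form $T(\theta)$ with $b$ red arcs. For $b=0$, this is the initial tree. By the proof of Theorem 2.6, $T^b$ is optimal for budget $b$. Lemma 2.4(a) gives
$$T^a\cap T^z\subseteq T^b\subseteq T^a\cup T^z\qquad(a\le b\le z).$$

Let $G[a,z]$ be the graph with arc set $T^a\cup T^z$ after contraction of $T^a\cap T^z$. It has $2(z-a)$ arcs, which keep their original keys. By (G2), the uncontracted part of $T^b$ is the greedy tree of $G[a,z]$ for some $\theta$, and it has $b-a$ red arcs. By the uniqueness in Lemma 2.4(a), Algorithm 1 finds exactly this part, in $O(z-a)$ time. In the same time we can form $G[a,b]$ and $G[b,z]$ from $G[a,z]$.

Compute $T^k$ and $G[0,k]$ in $O(m)$ time. Then split recursively, always at the median of the budgets strictly inside the current interval. There are $O(\log(p+1))$ levels, and each takes $O(k)$ time. The arc sets of the final graphs $G[k_{i-1},k_i]$ are the required symmetric differences. ∎

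The second term cannot be improved in general. Let $T^0$ be a path of $k$ arcs of cost zero, and give each a parallel arc, with distinct negative costs. Suppose that $p\ge2$ divides $k$ and $k_i=ik/p$. The output divides the new arcs into $p$ equal groups by cost, so there are at least $(p!)^{k/p}$ possible outputs. Distinguishing them requires $\Omega(k\log p)$ comparisons.

### 3.2. Nested Budgets

A planner may wish to limit change in the whole network, in each region, and in each district of a region. A family of sets is *laminar* if any two of its members are nested or disjoint. We assume that such a family is given by its inclusion forest, with each arc pointing to the smallest member containing it, if there is one.

**Definition 3.3 (Incremental Minimum Spanning Tree with Nested Budgets).** Given $G$, $c$, $T^0$, a laminar family $B_1,\dots,B_p\subseteq A$, and nonnegative integers $k_i^+,k_i^-$, find a spanning tree $T$ of minimum cost such that
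$$|(T\setminus T^0)\cap B_i|\le k_i^+,\qquad|(T^0\setminus T)\cap B_i|\le k_i^-\qquad(i=1,\dots,p).$$

We will reduce this problem to the following one.

**Definition 3.4 (Quota Spanning Tree).** Given a partition of $A$ into color classes $A_1,\dots,A_d$ and integers $q_1,\dots,q_d$, find a spanning tree $T$ of minimum cost with $|T\cap A_i|=q_i$ for all $i$.

We assume throughout that $d\ge2$ and that some spanning tree meets the quotas.

#### 3.2.1. Lagrangian Relaxation

We first apply a quadratic perturbation of the kind used by Şeref et al. (2009), replacing $c(e_i)$ by $c(e_i)+i\varepsilon+i^2\varepsilon^2$. For sufficiently small $\varepsilon>0$, an optimal tree for the new costs is optimal for the old ones. For $i\ne j$, the pair $(i-j,\,i^2-j^2)$ determines $(i,j)$. Thus the new costs satisfy:

- **(Q1)** All arc costs are distinct.
- **(Q2)** The differences $c(e)-c(f)$, over ordered pairs of distinct arcs, are all distinct.

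We need not choose $\varepsilon$. Storing each number as its three coefficients and comparing lexicographically simulates the algorithm for all sufficiently small $\varepsilon$, with constant overhead.

For $\lambda\in\mathbb R^d$, put $c_\lambda(e)=c(e)+\lambda_i$ for $e\in A_i$. Call $(T,\lambda)$ a *Lagrangian pair* if $T$ is an MST for $c_\lambda$. The *excess* of color $i$ is $x_i=|T\cap A_i|-q_i$. The excesses sum to zero. Define
$$D=\tfrac12\sum_i|x_i|,\qquad\Phi=\sum_ix_i^2.$$
By Theorem 2.1, a Lagrangian pair with $D=0$ solves the problem.

Let $\gamma$ be the largest gap between consecutive excesses in sorted order. Because the excesses sum to zero,
$$|x_i|\le(d-1)\gamma\quad\text{for all }i.\tag{2}$$

We need three familiar consequences of the greedy rule.

**Lemma 3.5.** *Let $X$ be an MST of $G$.*

*(a) Every connected spanning subgraph $H$ has an MST containing all arcs of $X$ that lie in $H$.*

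*(b) For every forest $F$, the graph $G/F$ has an MST contained in $X$.*

*(c) If all costs in a set $R$ are raised by the same amount $t\ge0$, some new MST $X'$ satisfies $X'\cap R\subseteq X$ and $X\setminus R\subseteq X'$.*

*Proof.* Take a cost order whose greedy tree is $X$. Deleting arcs creates no path of earlier arcs, and contracting arcs destroys no connection by earlier arcs. This proves (a) and (b). For (c), sort by the new costs and break ties by the old order. Arcs in $R$ keep their predecessors, and the other arcs gain none. ∎

#### 3.2.2. Balancing, Augmenting, and Shrinking

We use three operations on a Lagrangian pair $(T,\lambda)$. In this subsection, $m$ is the number of arcs of the graph to which the operation is applied.

The first operation raises the multipliers of all colors above the largest gap. The largest gap rule and the potential $\Phi$ are adapted from the matrix scaling algorithm of Linial et al. (2000).

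**Lemma 3.6 (Balancing).** *If $\gamma\ge2$, then in $O(m+d)$ time we can find a Lagrangian pair with potential at most $(1-1/(3d^3))\Phi$.*

*Proof.* The excesses are integers of absolute value less than $n$, so they can be bucket sorted. Let $S$ be the set of colors above a largest gap, and let $R$ be the set of arcs with these colors. Put $\delta=\lfloor\gamma/2\rfloor$ and $\rho=|T\cap R|$.

Either all excesses in $S$ are at least $\gamma/2$, or all other excesses are at most $-\gamma/2$. In both cases $\sum_{i\in S}x_i\ge\delta$. A tree meeting the quotas therefore has at most $\rho-\delta$ arcs in $R$.

Form $H$ by contracting $T\setminus R$ and deleting $R\setminus T$. By Lemma 3.5(c), for every $t\ge0$, adding $T\setminus R$ to any MST of $H$ for $c_\lambda+t\mathbf 1_R$ gives an MST of $G$ for these costs. Taking $t$ large shows that $H$ has a spanning tree with at most $\rho-\delta$ arcs in $R$. Also, $T\cap R$ is an MST of $H$ for $t=0$, and it has $\rho$ such arcs. Thus $\rho-\delta$ is admissible in $H$.

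Run Algorithm 1 on $H$ with costs $c_\lambda$ and target $\rho-\delta$, obtaining $(X,t)$. By (1), $t\ge0$. Hence $T'=X\cup(T\setminus R)$ and $\lambda'=\lambda+t\mathbf 1_S$ form a Lagrangian pair.

The tree $T'$ arises from $T$ by removing $\delta$ arcs in $R$ and adding $\delta$ arcs outside $R$. Its excesses are therefore $x_i-y_i$ on $S$ and $x_i+y_i$ off $S$, where $y\ge0$ sums to $\delta$ on each side. The potential decreases by
$$2\sum_{i\in S}x_iy_i-2\sum_{i\notin S}x_iy_i-\sum_iy_i^2\ \ge\ 2\delta(\gamma-\delta)\ \ge\ \gamma^2/3,$$
because $\gamma/3\le\delta\le\gamma/2$. Finally, (2) gives $\Phi\le d^3\gamma^2$. ∎

The other two operations use a family of two-color graphs. Put $T_i=T\cap A_i$. For $j\ne i$, let $G_{ij}$ be the graph with arc set $T\cup A_j$ after contraction of $T\setminus A_i$. Its blue arcs are $T_i$, which form a spanning tree, and its red arcs are $A_j\setminus T$. All these graphs together have size $O(d(m+d))$ and can be built in that time.

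The second operation is the classical matroid intersection augmentation, carried out on the colors (compare Brezovec et al. 1988). We prove it in the form that we need.

**Lemma 3.7 (Augmenting).** *If $D>0$, then in $O(d(m+d))$ time we can find a Lagrangian pair $(T',\lambda')$ for which $D$ is smaller by one and $|T\setminus T'|<d$.*

*Proof.* Form a directed graph on the colors. For $i\ne j$, it has a *link* $(i,j)$ if there is a swap $(e,f)$ with $e\in A_i$ and $f\in A_j$. The length $w_{ij}$ is the least value of $c_\lambda(f)-c_\lambda(e)$ over these swaps. It is nonnegative by (G3). The link exists exactly when $G_{ij}$ has a red arc that is not a loop. In that case, Algorithm 1 on $G_{ij}$ with target 1 finds a best swap.

Let $Z$ be the set of colors reachable from those with positive excess. No swap exchanges an arc with color in $Z$ for one with color outside $Z$. By (G3), applied to zero-one costs, $T$ minimizes the number of arcs with colors in $Z$. Feasibility then gives $\sum_{i\in Z}x_i\le0$. Hence some $z\in Z$ has negative excess.

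Compute the distances $\Delta_i$ from the set of colors with positive excess. Put $\pi_i=\min\{\Delta_i,\Delta_z\}$ and $\lambda'=\lambda-\pi$. For a swap $(e,f)$ with distinct colors $i,j$,
$$c_{\lambda'}(f)-c_{\lambda'}(e)\ \ge\ w_{ij}+\pi_i-\pi_j\ \ge\ 0.\tag{3}$$
Swaps within one color are unaffected, so $T$ is an MST for $c_{\lambda'}$.

Call a link *tight* if $w_{ij}+\pi_i-\pi_j=0$. A shortest path to $z$ consists of tight links. Among the tight paths from a color with positive excess to $z$, choose one with the fewest links, say $i_0,\dots,i_\ell$. Then $\ell<d$. For $1\le a\le\ell$, let $(e_a,f_a)$ be a best swap for $(i_{a-1},i_a)$, and put
$$\kappa_a=c_{\lambda'}(e_a)=c_{\lambda'}(f_a).$$
The arcs $e_a$ have distinct colors, as do the arcs $f_a$.

Suppose that $(e_a,f_b)$ is a swap for $T$, with $a\ne b$. Then $\kappa_a\le\kappa_b$. If equality holds and $a<b$, then (3) shows that $(i_{a-1},i_b)$ is tight, contrary to the choice of the path. Therefore $(\kappa_a,-a)<(\kappa_b,-b)$.

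Perform the swaps $(e_b,f_b)$ in decreasing order of $(\kappa_b,-b)$. When $(e_b,f_b)$ is reached, no arc on the path of $T$ between the ends of $f_b$ has been removed, so the swap is still valid. The final tree $T'$ has the same $c_{\lambda'}$-cost as $T$ and is therefore an MST. Color $i_0$ loses one arc, color $z$ gains one, and all other counts are unchanged.

The calls to Algorithm 1 take $O(d(m+d))$ time, and the path computations take $O(d^2)$. ∎

Applying the lemma $D$ times gives a proximity bound.

**Corollary 3.8.** *There is a Lagrangian pair $(T^*,\lambda^*)$ that meets the quotas and has $|T\setminus T^*|\le dD$.*

Thus, when $D$ is small, most arcs of $T$ belong to an optimal tree. The third operation identifies such arcs without performing the augmentations. It is similar in purpose to Eppstein's (1992) reduction for the $k$ smallest spanning trees.

**Lemma 3.9 (Shrinking).** *Given an integer $h\ge0$, we can find in $O(d(m+d))$ time a set $F\subseteq T$ such that $|T\setminus F|\le d^2(h+2)$, and $F\subseteq T'$ for every Lagrangian pair $(T',\lambda')$ with $|T\setminus T'|\le h$.*

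*Proof.* If no spanning tree of $G_{ij}$ has more than $h$ red arcs, put $t_{ij}=-\infty$. This is checked by finding a maximal red forest. Otherwise, let $t_{ij}$ be the multiplier returned by Algorithm 1 on $G_{ij}$ with costs $c_\lambda$ and target $h+1$.

For fixed $i$, the graphs $G_{ij}$ have the same nodes and the same blue arcs. Let $G_i$ be their union, with costs
$$\hat c(e)=c_\lambda(e)\quad(e\in T_i),\qquad\hat c(f)=c_\lambda(f)+t_{ij}\quad(f\in A_j\setminus T,\ j\ne i).$$
Order its arcs by $\hat c$, placing arcs of $T_i$ last in ties and breaking the remaining ties by index. Let $F_i$ be the set of arcs of $T_i$ in the greedy tree of $G_i$, and let $F=\bigcup_iF_i$. This construction takes $O(d(m+d))$ time.

*Size of $T\setminus F$.* An arc of color $j\ne i$ in the greedy tree of $G_i$ also lies in the greedy tree of $G_{ij}$ for the induced order. If $t_{ij}=-\infty$, there are at most $h$ such arcs.

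Otherwise, (Q1) and (Q2) show that at most one pair of arcs in $G_{ij}$ is tied under $\hat c$, and that such a pair has one arc of each color. There are then at most two cost orders, and the red counts of their greedy trees differ by at most one. By (G1), one of these counts is $h+1$.

In either case, the greedy tree of $G_i$ has at most $h+2$ arcs of color $j$. Since it has $|T_i|$ arcs in total, $|T_i\setminus F_i|\le(d-1)(h+2)$. Summing over $i$ gives the stated bound.

*Bounds on the multipliers.* Let $(T',\lambda')$ be as in the statement, and put $\mu=\lambda'-\lambda$. We claim that
$$t_{ij}\le\mu_j-\mu_i\qquad(i\ne j).\tag{4}$$
We may assume that $t_{ij}$ is finite. By Lemma 3.5(a), the subgraph $T\cup A_j$ has an MST for $c_{\lambda'}$ that contains $T\cap T'$. This tree has at most $h$ arcs outside $T$. By Lemma 3.5(b), $G_{ij}$ therefore has an MST for $c_{\lambda'}$ with at most $h$ red arcs.

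On $G_{ij}$, the costs $c_{\lambda'}-\mu_i$ are the costs $c_\lambda$ with $\mu_j-\mu_i$ added to the red arcs. Since $t_{ij}$ admits an MST with $h+1$ red arcs, (1) gives (4).

*Containment.* Let $e\in T_i\setminus T'$. We show that $e\notin F_i$. Every arc $f$ on the path of $T'$ between the ends of $e$ satisfies $c_{\lambda'}(f)\le c_{\lambda'}(e)$. There are three cases.

1. If $f\in T\setminus A_i$, then $f$ is contracted in $G_i$.
2. If $f\in A_j\setminus T$ with $j\ne i$, then (4) gives $\hat c(f)\le c_\lambda(f)+\mu_j-\mu_i\le c_\lambda(e)$. Thus $f$ precedes $e$ in $G_i$.
3. If $f\in A_i$, then $c_\lambda(f)<c_\lambda(e)$ by (Q1). The ends of $f$ are joined in $T$ by arcs of $c_\lambda$-cost at most $c_\lambda(f)$. Each of these arcs is contracted in $G_i$, or lies in $T_i$ and precedes $e$.

Consequently, the ends of $e$ are joined in $G_i$ by arcs that precede $e$. Hence $e\notin F_i$. ∎

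To *shrink* an instance, apply Lemma 3.9 with $h=dD$, contract $F$, subtract its color counts from the quotas, and sparsify.

By (Q1), an arc removed by sparsification is the unique most expensive arc of a cycle of one color. It belongs to no MST for any $c_\lambda$. Hence $(T\setminus F,\lambda)$ is a Lagrangian pair of the new instance, with the same excesses as before.

The optimal tree $T^*$ of Corollary 3.8 contains $F$, and $T^*\setminus F$ also survives sparsification. The new instance is therefore feasible, and adding $F$ to any of its optimal trees gives an optimal tree of the old instance. When $D\ge1$, the number of remaining arcs is at most
$$d\cdot d^2(dD+2)\ \le\ 3d^4D\ \le\ 3d^5\sqrt\Phi.\tag{5}$$

#### 3.2.3. The Algorithm

**Algorithm 2.** Finding a minimum cost tree that meets the quotas.

```
procedure QUOTATREE(G, c, A₁, ..., A_d, q)
    perturb the costs and sparsify G;
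    λ = 0;  T = the MST of G;
    while γ ≥ 2 do                                  (one phase)
        Φ₀ = Φ;
        while γ ≥ 2 and Φ > Φ₀/4 do balance;        (Lemma 3.6)
        shrink, and record the contracted arcs;     (Lemma 3.9)
    end while
    while D > 0 do augment;                         (Lemma 3.7)
    return T together with all recorded arcs;
end procedure
```

**Theorem 3.10.** *A feasible quota spanning tree problem with $d\ge2$ nonempty color classes can be solved deterministically in $O(m+d^3M\log d)$ time, where $M$ is $d$ plus the number of arcs left by the initial sparsification. In particular, the time is $O(m+d^4n\log d)$.*

*Proof.* By Corollary 3.8, some optimal tree belongs to a Lagrangian pair, so it survives the initial sparsification. All three operations maintain a Lagrangian pair, and shrinking preserves the optimum. The algorithm ends with $D=0$, so its output is optimal.

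Let $\Phi_j$ be the potential at the start of phase $j$, and let $M_j$ be $d$ plus the number of arcs at that time. We have $\sqrt{\Phi_1}\le\sum_i|x_i|\le2n$. If phase $j+1$ occurs, then $1\le\Phi_{j+1}\le\Phi_j/4$. By (5),
$$M_j\le\min\{M,\ 4d^5\sqrt{\Phi_j}\}\le\min\{M,\ 16d^5n2^{-j}\}\qquad(j\ge2).$$
The first $\lceil5\log_2d\rceil$ phases contribute $O(M\log d)$ to $\sum_jM_j$. The later ones contribute $O(n)$, which is $O(M)$.

By Lemma 3.6, phase $j$ performs $O(d^3)$ balancing steps. Including its one shrinking step, it takes $O(d^3M_j)$ time. All phases together take $O(d^3M\log d)$ time.

After the last phase, $\gamma\le1$, so $D\le d^2$ by (2). The augmentations take $O(d^3M)$ time. Finally, $M\le d+d(n-1)=dn$. ∎

**Theorem 3.11.** *The incremental minimum spanning tree problem with budgets on a laminar family of $p\ge1$ sets can be solved deterministically in $O(m+p^4n\log(p+1))$ time. For fixed $p$, this is $O(m)$.*

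*Proof.* An inclusion budget is an upper bound on the number of tree arcs in $B_i\setminus T^0$. An exclusion budget is a lower bound on the number in $B_i\cap T^0$. Arrange these $2p$ sets in two copies of the inclusion forest, below a common root representing $A$. The vertices of this rooted tree are our $d=2p+1$ colors.

Each color $i$ represents a set $S_i$ and a constraint $l_i\le|T\cap S_i|\le u_i$, where we may take $0\le l_i\le u_i\le n-1$. At the root, $l_i=u_i=n-1$. Give each arc the deepest color whose set contains it.

For each nonroot color $i$, add $u_i-l_i$ new nodes. Join each of them to a fixed node of $G$ by two parallel arcs of cost zero, one of color $i$ and one of the parent color. With $\mathrm{ch}(i)$ denoting the children of $i$, set
$$q_i=u_i-\sum_{j\in\mathrm{ch}(i)}l_j.$$

A spanning tree of the enlarged graph consists of a spanning tree $T$ of $G$ and one arc for each new node. Put $y_i=|T\cap S_i|$. Let $s_i$ be the number of nodes added for color $i$ that use their arc of color $i$, with $s_i=0$ at the root. The number of tree arcs of color $i$ is
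$$y_i-\sum_{j\in\mathrm{ch}(i)}y_j+s_i+\sum_{j\in\mathrm{ch}(i)}(u_j-l_j-s_j).$$
Its excess is therefore
$$(y_i+s_i-u_i)-\sum_{j\in\mathrm{ch}(i)}(y_j+s_j-u_j).$$

By induction from the leaves, all quotas are met if and only if $y_i+s_i=u_i$ for every $i$. The numbers $s_i$ can be chosen independently in $\{0,\dots,u_i-l_i\}$. Thus $T$ extends to a tree meeting the quotas exactly when it satisfies all the budgets, and the extension has the same cost. Since $T^0$ satisfies the budgets, the quota instance is feasible.

The enlarged graph has $m+O(pn)$ arcs. Sparsification leaves at most $d(n-1)$ original arcs, and there are at most $2d(n-1)$ added arcs. Hence $M=O(pn)$. Discard any empty colors. If only one color remains, compute an MST. Otherwise, apply Theorem 3.10. ∎

## 4. Conclusion

We have shown that the incremental minimum spanning tree problem can be solved in $O(m)$ time, the same as the unconstrained problem. The saving comes from contracting the graph during the search for the Lagrangian multiplier. The same procedure handles $p$ values of the budget, up to $k$, in $O(m+k\log(p+1))$ time. Combined with balancing and shrinking, it handles inclusion and exclusion budgets on a laminar family of $p$ sets in $O(m+p^4n\log(p+1))$ time. We do not know the best dependence on $p$ in the last bound, and our reduction does not cover budgets on sets that cross.
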